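# Approximation algorithms for the minimum shift design problem with small deviations

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the minimum shift design problem ($MSD$), a few shifts must be chosen from a given collection and staffed on each day of a cycle so that workforce requirements are met. If the requirements must be met exactly, the number of shifts is NP-hard to approximate within a logarithmic factor, even for one day. We show that a small tolerance removes this barrier, for cyclic instances with arbitrary collections of shifts.

Suppose that $k$ shifts meet every requirement within a relative error $\delta\le1$. For any number of days, a randomized polynomial algorithm finds $O(\varepsilon^{-4}k\log\log(2k/\varepsilon))$ shifts that meet every requirement within a relative error $\delta+\varepsilon$ plus two workers.

For a fixed number of days we give an approximation scheme that needs no additional shift. Its weighted cost is at most $1+\varepsilon$ times the optimum, plus the cost of overstaffing by an $\varepsilon$ fraction of the workload. In particular, for a fixed number of days, minimizing working time with at most $k$ shifts and no shortage has a polynomial-time approximation scheme. Three reductions delimit how far these results can be improved.

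## 1 Introduction

The minimum shift design problem asks for a small set of shifts, and for the number of workers on each of them on each day, such that staffing follows a prescribed curve. [Di Gaspero *et al.*] related it to fixed-cost network flow and gave heuristics for it. They also proved that, for some $c>0$, it is NP-hard to approximate the number of shifts within $c\ln n$ when the curve must be followed exactly. In applications small deviations are accepted. This paper asks what can be guaranteed in that case.

A cycle has $h$ days of $n$ timeslots each. Slots are numbered modulo $nh$, and slot $\tau$ has *time of day* $\tau\bmod n$ and an integer requirement $b_\tau\ge0$. There are $m$ available shifts $I=(s,\ell)$, with start $0\le s<n$ and length $1\le\ell\le n$. The *duty* $D=(I,j)$ is shift $I$ on day $j$. It covers the slots $jn+s,\dots,jn+s+\ell-1$, so it may cross midnight or the end of the cycle.

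A *schedule* $x$ assigns a nonnegative integer $x(D)$ to every duty. Its staffing profile is $p_\tau(x)=\sum_{D\ni\tau}x(D)$. It *uses* the shifts that are staffed on at least one day.

Each shift has a price $c_I\ge0$ and a wage $a_I\ge0$. Excess has weight $w_e\ge0$ and shortage has weight $w_s\in[0,\infty]$. Put
$$\mathrm{pay}(x)=\sum_{I\text{ used}}c_I+\sum_{I,j}a_Ix(I,j),\qquad \mathrm{dev}(q)=\sum_\tau\big(w_e(q_\tau-b_\tau)^++w_s(b_\tau-q_\tau)^+\big).$$
The *cost* of $x$ is $\mathrm{pay}(x)+\mathrm{dev}(p(x))$. The objective of Di Gaspero *et al.* is the case of equal prices and zero wages. We write $OPT_k$ for the least cost with at most $k$ shifts, and assume it is finite. Numbers are given in binary, $N$ is the input length, and $\log$ has base two.

In Section 2 we state two kinds of guarantee. For any number of days, a fixed relative tolerance plus two workers reduces the loss in the number of shifts to a factor $O(\log\log k)$. For a fixed number of days, no shift is lost at all. Section 3 describes the algorithms, and the appendices contain the proofs.

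The first guarantee rests on a geometric fact. View a shift as the point (start, end) in the plane, and weight the points by a fractional solution. Then any set of shifts that meets all heavy axis-parallel rectangles can be staffed so as to nearly reproduce that solution's profile, on all days at once.

### Related work

**Work on flows:** The link between consecutive-ones systems and flows goes back to [Veinott and Wagner, 1962]. For the flow problem underlying one-day $MSD$, [Even *et al.*, 2002] route a constant fraction of the flow while losing a factor $O(n^\varepsilon)$ in cost. [Chen *et al.*, 2025] give an $O(1/\varepsilon)$ bicriteria approximation for fixed charge transportation. Both papers relax the demands of a single network, and neither controls the staffing in every slot. An undirected relative has a constant ratio [Zhao and Xiao, 2026].

**Work on staffing and interval covering:** Without a charge for distinct shifts, many staffing problems can be solved by flow techniques [Bartholdi *et al.*, 1980]. For $MSD$ itself the literature offers heuristics [Musliu *et al.*, 2004; Di Gaspero *et al.*]. We know of no earlier approximation scheme for it, and of no sublogarithmic guarantee for arbitrary shifts. Independent randomized rounding of the linear program in Section 3.1 loses a factor $O(\varepsilon^{-2}\log N)$.

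Approximation schemes are known for unsplittable flow on a path [Grandoni *et al.*, 2022] and, with resource augmentation and special costs, for its covering version [Cristi and Wiese, 2020]. In those problems the heights of the intervals are given and there is only one profile.

**Sources of the techniques:** We use the nets for rectangles of [Aronov *et al.*, 2010], applied to an LP solution as in [Even *et al.*, 2005]. We also use the upcrossing inequality of [Bishop, 1966] from ergodic theory. Grouping intervals by their bottleneck is standard for unsplittable flow (see, e.g., [Bonsma *et al.*, 2014]). Our dynamic program is in the spirit of the one for priority line cover in [Chakrabarty *et al.*, 2010].

## 2 Theoretical results

Throughout, $k\ge1$ and $0<\varepsilon\le1/2$. The first theorem places no restriction on the number of days.

**Theorem 2.1** *Let $0\le\delta\le1$. Suppose that some schedule with at most $k$ shifts satisfies $|p_\tau-b_\tau|\le\delta b_\tau$ for all $\tau$. Then, in expected time polynomial in $N$ and $1/\varepsilon$, one can find a schedule with*
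$$O\big(\varepsilon^{-4}\,k\,\log\log(2k/\varepsilon)\big)$$
*shifts that satisfies $|p_\tau-b_\tau|<(\delta+\varepsilon)b_\tau+2$ for all $\tau$.*

Some additive term is needed. Suppose that $\delta=0$ and that each day requires one worker during one interval. A purely relative tolerance then forces an exact fit. This case is directed Steiner forest on acyclic graphs, which is as hard to approximate as Label Cover [Dodis and Khanna, 1999].

The next theorem keeps the number of shifts at $k$. For a profile $q$, let $\bar q_\tau$ be the largest value of $q$ among the $h$ slots with the same time of day as $\tau$.

**Theorem 2.2** *Let $\rho\ge1$. In deterministic time $(N/\varepsilon)^{O(h\varepsilon^{-1}\log(\rho/\varepsilon))}$ one can find a schedule $x$ with at most $k$ shifts and an integer profile $q\ge0$ such that*
$$\mathrm{pay}(x)+\mathrm{dev}(q)\le OPT_k\qquad\text{and}\qquad|p_\tau(x)-q_\tau|\le\varepsilon\max(q_\tau,\bar q_\tau/\rho)\ \text{ for all }\tau.$$

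Suppose, for instance, that $k$ shifts meet the requirements exactly. With zero prices and wages and positive weights we get $q=b$. For a one-day cycle, taking $\rho=1$, we therefore find at most $k$ shifts that meet every requirement within a factor $1\pm\varepsilon$. For $h$ days the same holds at every slot whose requirement is at least $\bar b_\tau/\rho$.

The error can be made one-sided, which gives a guarantee on the true cost.

**Theorem 2.3** *In deterministic time $(N/\varepsilon)^{O(h^2\varepsilon^{-1}\log(h/\varepsilon))}$ one can find a schedule with at most $k$ shifts and cost at most*
$$(1+\varepsilon)\,OPT_k+\varepsilon\,w_e\,\|b\|_1 .$$
*In particular, for fixed $h$ there is a polynomial-time approximation scheme (PTAS) when $w_e=0$. This includes minimizing total working time with at most $k$ shifts and no shortage.*

The last case is obtained by letting $a_I$ be the length of $I$, with $c_I=0$ and $w_s=\infty$. We now turn to the limits of these results.

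**Theorem 2.4**

*(a) Fix $\delta=1/3$ and $\varepsilon=1/100$. Suppose that a polynomial algorithm achieves the conclusion of Theorem 2.1 with $g(k)k$ shifts. Then, given points and axis-parallel rectangles in the plane such that $\kappa$ of the points hit all rectangles, one can find in polynomial time at most $g(\kappa+1)(\kappa+1)$ of the points that do so.*

*(b) If $h$ is part of the input, minimizing working time with at most $k$ shifts and no shortage has no PTAS unless $P=NP$. This holds even if all shifts have the same length and all $b_\tau\le2$.*

*(c) Fix $\varepsilon\le1/200$. Consider distinguishing instances that $k$ shifts meet exactly from instances where no schedule with $k$ shifts has $|p_\tau-b_\tau|\le\varepsilon b_\tau$ for all $\tau$. This task is NP-hard for $h=2$.*

*Under the Exponential Time Hypothesis (ETH), there is moreover an absolute constant $\alpha>0$ with the following property. For all fixed $h\ge2$ and $\rho\ge\varepsilon^{-2}$ with $z=h\varepsilon^{-1}\log\rho$ sufficiently large, the task cannot be solved in time $O(N^{\alpha z/\log z})$, even if all $b_\tau\le\rho$.*

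The best ratio we know for hitting rectangles is $O(\log\log\kappa)$ [Aronov *et al.*, 2010]. By (a), improving the dependence on $k$ in Theorem 2.1 would improve that ratio. By (b), the restriction to fixed $h$ in Theorem 2.3 is necessary unless $P=NP$.

Theorem 2.2 solves the task in (c) in polynomial time for $h=1$, and in time $N^{O(z)}$ when all $b_\tau\le\rho$. In the range of (c), its exponent is thus optimal up to a factor $O(\log z)$ under ETH.

Theorem 2.1 is proved in Appendix A, Theorems 2.2 and 2.3 in Appendix B, and Theorem 2.4 in Appendix C.

## 3 Algorithms

Both algorithms use the following standard rounding step.

**Claim 1** *Let $x\ge0$ be rational weights on duties, let $u>0$, and fix a linear cost function. In polynomial time one can round each $x(D)$ up or down to a multiple of $u$ so that every $p_\tau$ changes by less than $2u$ and the linear cost does not increase. Weights that are already multiples of $u$ stay unchanged.*

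**Proof.** Without reduction modulo $nh$, duties are intervals in $\{0,\dots,2nh-1\}$. Their incidence matrix $A$ is totally unimodular. Hence the polytope
$$\lfloor x/u\rfloor\le\xi\le\lceil x/u\rceil,\qquad\lfloor Ax/u\rfloor\le A\xi\le\lceil Ax/u\rceil$$
is integral, and it contains $x/u$. Take a cheapest vertex and multiply it by $u$. Each slot corresponds to two rows of $A$, and each row changes by less than $u$. □

### 3.1 NetLP

This is the algorithm for Theorem 2.1. Let $\mu(D)=\min_{\tau\in D}b_\tau$. Identify the shift $(s,\ell)$ with the point $(s,s+\ell)$. A *rectangle* is a product of two ranges of integers.

1. Find real $x,y\ge0$ with
$$\sum_Iy_I\le k,\qquad x(I,j)\le2\mu(I,j)\,y_I,\qquad|p_\tau(x)-b_\tau|\le\delta b_\tau.\tag{1}$$
2. Put $\theta=(\varepsilon/32)^4/64$. Compute a small set $S$ of shifts that meets every rectangle of $y$-weight at least $\theta$.
3. By linear programming, find real weights $x'\ge0$ on the duties of $S$ with $|p_\tau(x')-p_\tau(x)|\le\varepsilon b_\tau$ for all $\tau$.
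4. Round $x'$ by Claim 1 with $u=1$.

Step 2 looks only at $y$ and ignores the individual days. The main work is to prove that Step 3 is nevertheless feasible.

### 3.2 Dynamic programming solver

This is the algorithm for Theorem 2.2. It gives every time of day a scale, and at each time it disregards the shifts whose scale is much smaller.

**Search space**

Round $\rho$ up to a power of two. Let $K$ be the least power of two with $K\ge16/\varepsilon$, and put
$$\Delta=5\log(K\rho),\qquad t=30K\log(K\rho),\qquad B=\max(1,\max_\tau b_\tau).$$

Suppose every time of day $i$ has a *label* $L_i\in\{-1,0,\dots,\lfloor\log(mB)\rfloor\}$. Regard a shift as a circular interval of times of day. Its *rank* is $R(I)=\min_{i\in I}L_i$, and it is *visible* at $i\in I$ if $R(I)>L_i-\Delta$. Slots inherit the label of their time of day, and duties inherit rank and visibility from their shift.

A *plan* consists of labels and a schedule $x$ such that:

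- **(P1)** At most $k$ shifts are used, and all of them have nonnegative rank.
- **(P2)** Every positive $x(I,j)$ is at most $5\cdot2^{R(I)}$, and equals $a2^e$ for integers $1\le a\le5K$ and $e\ge0$.
- **(P3)** At most $t$ staffed duties are visible at any slot.

Let $v_\tau$ be the total staff of the duties visible at $\tau$. Let $F_i$ be the least deviation on the $h$ slots with time of day $i$, taken over integers $q_\tau\ge0$ that satisfy
$$\max_\tau q_\tau\ge\lfloor2^{L_i}\rfloor,\qquad|v_\tau-q_\tau|\le\tfrac\varepsilon2\max(q_\tau,2^{L_i}/\rho).\tag{2}$$
If there are no such integers, $F_i=\infty$. The second condition confines each $q_\tau$ to an interval, so $F_i$ is computed by trying each slot as the one that satisfies the first. The *value* of the plan is $\mathrm{pay}(x)+\sum_iF_i$.

**Recurrence**

The *record* at time $i$ consists of $L_i$ and the list of used shifts visible at $i$, with their ranks and staffing numbers. It determines $F_i$.

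Guess a time of least label, and call it both $0$ and $n$. Guess its record, in which all shifts have rank $L_0$. A subproblem consists of times $0\le\alpha<\beta\le n$, their records, and a bound on the number of shifts lying strictly between them. If $\beta=\alpha+1$, its value is zero. Otherwise we minimize over the following choices.

1. Choose a time $\gamma\in(\alpha,\beta)$ and a label $L_\gamma\ge\max(L_\alpha,L_\beta)$.
2. Choose and staff *new* shifts that contain $\gamma$ and lie inside $(\alpha,\beta)$. Give them rank $L_\gamma$.
3. Form the record at $\gamma$ from the new shifts and from those listed at $\alpha$ or $\beta$ that contain $\gamma$ and have rank above $L_\gamma-\Delta$.
4. Divide the remaining number of shifts between $(\alpha,\gamma)$ and $(\gamma,\beta)$.

Choices violating (P1)–(P3) are discarded. The value of a choice is $F_\gamma$, plus the pay of the new shifts, plus the values of the two subproblems. The shifts at time $0$ and the term $F_0$ are counted once. The solver returns the schedule of a best plan, together with the profile $q$ that attains the values $F_i$.

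## 4 Conclusions

The logarithmic hardness of $MSD$ does not survive small deviations. With any number of days, a fixed relative tolerance plus two workers brings the factor down to $O(\log\log k)$. For a weekly cycle, the bound on the number of shifts can be kept exactly.

These results do not improve the ratio when no deviation is allowed. Our constants are large, and the dynamic program is not meant for practical use. The right dependence on $\varepsilon$ in Theorem 2.1 remains open.

## A The relation between $MSD$ and nets for rectangles

We begin with a finite form of Bishop's inequality. The argument is his, and we include it for completeness.

Let $Z(0),\dots,Z(M)$ be a walk with steps $\pm1$, and let $\gamma>0$. A *right run* of $\tau$ is a maximal range of times $v>\tau$ with $Z(v)>Z(\tau)$. It is *steep* if it contains a time $v$ with $Z(v)-Z(\tau)\ge\gamma(v-\tau)$. Let $U^+(\tau)$ be the number of steep right runs.

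**Lemma A.1** $\sum_\tau U^+(\tau)\le M/\gamma$.

**Proof.** A *$\tau$-chain* is a possibly empty sequence $\tau\le v_1\le\dots\le v_{2u}\le M$ with $v_2>\tau$. Its score is
$$\sum_{i=1}^u\big[Z(\tau)-Z(v_{2i-1})\big]+\sum_{i=1}^u\big[Z(v_{2i})-Z(\tau)-\gamma(v_{2i}-\tau)\big].$$
The score is at most $M-\gamma u$. So there is a maximum score $G(\tau)\ge0$, and a longest chain attaining it. Let that chain have $u$ pairs.

We claim that $u\ge U=U^+(\tau)$. For the $i$th steep run, let $v^*_{2i-1}$ be the time just before the run, and let $v^*_{2i}$ be a time showing that it is steep. This sequence is increasing, and each of its entries contributes a nonnegative term to the score.

Suppose $u<U$, and put $v_{2u+1}=\infty$. Take the least $l\ge0$ with $v^*_{l+2}\le v_{l+1}$; it satisfies $l\le2u$. Either $l=0$ or $v_l<v^*_{l+1}$. We can therefore insert $v^*_{l+1},v^*_{l+2}$ after the first $l$ entries. All entries keep their parity, so we obtain a longer chain whose score is no smaller. This contradiction proves the claim.

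Now let $\tau<M$, and turn the chain into a $(\tau+1)$-chain. The terms $Z(\tau)$ in the score cancel. If $v_1=\tau$, replace it by $\tau+1$, which loses at most $1$. Measuring from $\tau+1$ gains $\gamma u$. Pairs equal to $(\tau+1,\tau+1)$ then contribute zero and are deleted. Hence
$$G(\tau+1)\ge G(\tau)+\gamma U^+(\tau)-1.$$
Sum over $\tau<M$, using $G(0)\ge0$ and $G(M)=U^+(M)=0$. □

Symmetrically, a *left run* of $\tau$ is a maximal range of times $v<\tau$ with $Z(v)<Z(\tau)$. It is steep if $Z(\tau)-Z(v)\ge\gamma(\tau-v)$ for one of its times. Applying the lemma to the walk $v\mapsto-Z(M-v)$ gives the same bound for the number $U^-(\tau)$ of steep left runs.

The next lemma is the key step. We identify an interval $[\alpha,\beta)$ with the point $(\alpha,\beta)$. The *load* of weighted intervals at a position is the total weight of those containing it.

**Lemma A.2** *Let $\xi\ge0$ be rational weights on the intervals of a finite line, with load at most $1$ everywhere, and let $\eta>0$ be rational. Let $S$ be a set of intervals of this line that meets every rectangle of $\xi$-weight at least $\eta^4/64$. Then there are nonnegative weights on $S$ whose load differs from that of $\xi$ by at most $\eta$ at every position.*

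**Proof.** Suppose not. By Farkas' lemma there is a rational vector $z$ on the positions such that, with $z(I)=\sum_{i\in I}z_i$,
$$z(I)\le0\ \text{ for all }I\in S,\qquad\sum_I\xi_Iz(I)>\eta\|z\|_1.\tag{3}$$
Scale $z$ so that it is integral and $M=\|z\|_1$ satisfies $\sum_I\xi_I\le\eta M/4$.

Replace each position $i$ by $|z_i|$ unit steps with the sign of $z_i$. This gives a walk $Z(0),\dots,Z(M)$. Endpoints of intervals are mapped monotonically to times of the walk. If the endpoints of $I$ are mapped to $a$ and $a'$, then $z(I)=Z(a')-Z(a)$.

Put $\gamma=\eta/2$ and $Y(\tau)=Z(\tau)-\gamma\tau$. Call $\tau$ *good* for $I$ if $a<\tau<a'$ and $Y(a)\le Y(\tau)\le Y(a')$. Since $Y$ rises by at most $1$ per step, the number of good times is at least
$$Y(a')-Y(a)-1=z(I)-\gamma(a'-a)-1.$$
Let $\omega(\tau)$ be the weight of the intervals for which $\tau$ is good. The bound on the load gives $\omega(\tau)\le1$ and $\sum_I\xi_I(a'-a)\le M$. With (3) we obtain
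$$\sum_\tau\omega(\tau)>\eta M-\gamma M-\eta M/4=\eta M/4.\tag{4}$$

If $\tau$ is good for $I$, then $a$ lies in a steep left run of $\tau$ and $a'$ lies in a steep right run. Fix one left run and one right run. By monotonicity, the intervals whose endpoints are mapped into them form a rectangle. Every interval in this rectangle has $z(I)>0$. By (3), $S$ misses the rectangle, so its weight is below $\eta^4/64$.

It follows that $\omega(\tau)\le(\eta^4/64)\,U^-(\tau)U^+(\tau)$. As $\omega(\tau)\le1$,
$$\omega(\tau)\le\sqrt{\omega(\tau)}\le\frac{\eta^2}{8}\cdot\frac{U^-(\tau)+U^+(\tau)}2.$$
By Lemma A.1, the sum over $\tau$ is at most $\eta^2M/(8\gamma)=\eta M/4$. This contradicts (4). □

We use the following result of [Aronov *et al.*, 2010].

**Theorem A.3** *For a finite set $P$ in the plane and $0<\lambda\le1/4$, there is a subset of $P$ of size $O(\lambda^{-1}\log\log\lambda^{-1})$ that meets every axis-parallel rectangle containing at least $\lambda|P|$ points of $P$. It can be found in expected polynomial time.*

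**Proof of Theorem 2.1.** The assumed schedule has $p\le2b$. Together with the indicator vector of its shifts, it satisfies (1). So Step 1 succeeds; let $(x,y)$ be its output. We may assume $y\neq0$, since otherwise the empty schedule will do.

For Step 2, replace every point $I$ by $\lceil my_I\rceil$ copies in general position within distance $1/4$ of it. There are at most $2mk$ copies. A rectangle of $y$-weight at least $\theta$, enlarged by $1/4$, contains at least $m\theta$ copies, and only copies of its own points. Theorem A.3 with $\lambda=\theta/(2k)$ gives a set $S$ of the claimed size.

It remains to show that Step 3 is feasible. A duty with $x(D)>0$ has $\mu(D)\ge1$; call $r=\lfloor\log\mu(D)\rfloor$ its *level*. Draw the duties of day $j$ on positions $0,\dots,2n-1$, where position $i$ stands for slot $jn+i$. Each slot is then represented by exactly two pairs (day, position).

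A *layer* consists of the duties of one day and one level $r$ that lie in one maximal range $J$ of positions with $b\ge2^r$. The layers partition the duties of positive weight.

Fix a layer and a position. Every duty of the layer through this position contains a position with $b<2^{r+1}$. It therefore contains the nearest such position to the left or to the right. At each of these two positions the load is at most $2b<2^{r+2}$. So the layer has load below $2^{r+3}$ everywhere.

Put $\xi=x/2^{r+3}$ on the layer. Its load is at most $1$, and $\xi_I\le y_I$ by (1). Hence the shifts of $S$ inside $J$ meet every rectangle within $J$ of $\xi$-weight at least $\theta$. Apply Lemma A.2 on $J$ with $\eta=\varepsilon/32$, and scale back. We obtain weights on duties of $S$ whose load is within $\varepsilon2^r/4$ of the layer's load on $J$, and is zero outside $J$.

Let $x'$ be the sum of these weights over all layers. Then
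$$|p_\tau(x')-p_\tau(x)|\le2\sum_{r\ge0:\,2^r\le b_\tau}\varepsilon2^r/4\le\varepsilon b_\tau.$$
So Step 3 is feasible. Step 4 adds no shift and changes each $p_\tau$ by less than $2$. □

## B Correctness of the approximation schemes

We first bound the staff that a plan disregards.

**Lemma B.1** *In every plan, a slot $\tau$ with label $L$ satisfies $0\le p_\tau(x)-v_\tau\le\frac\varepsilon4\,2^L/\rho$.*

**Proof.** Fix $R\le L-\Delta$. A staffed duty of rank $R$ through $\tau$ contains the nearest slot of label at most $R$ on one of the two sides of $\tau$. That slot has label exactly $R$, so the duty is visible there. By (P3) there are at most $2t$ such duties. By (P2), the invisible staff is at most
$$\sum_{R\le L-\Delta}10t\,2^R\le20t\,2^{L-\Delta}.$$
With $P=K\rho\ge32$ we have $80t\rho/\varepsilon\le5tP\le150P^2\log P\le P^5=2^\Delta$. The bound follows. □

**Lemma B.2** *There is a plan of value at most $OPT_k$.*

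**Proof.** Let $x^*$ be optimal and $q=p(x^*)$. We may assume $x^*(D)\le B$, since reducing a duty to $B$ workers creates no shortage. Thus $q_\tau\le mB$.

For a slot $\tau$ with time of day $i$, let $L_i=\lfloor\log\bar q_\tau\rfloor$, or $L_i=-1$ if $\bar q_\tau=0$. Put $\hat q_\tau=\max(q_\tau,2^{L_i}/\rho)$. Give each staffed duty $D=(I,j)$ the *level* $r=\lfloor\log\min_{\tau\in D}\hat q_\tau\rfloor\ge0$. Since $2^{L_i}/\rho\le\hat q_\tau<2^{L_i+1}$,
$$R(I)-\log\rho\le r\le R(I).\tag{5}$$
A duty of level $r$ through $\tau$ contains the nearest slot with $\hat q<2^{r+1}$ on one side of $\tau$. So level $r$ contributes less than $4\cdot2^r$ to any slot.

For each level with $2^r>K$, apply Claim 1 with $u=2^r/K$ and with the wages as linear cost. Leave the other levels unchanged, and call the result $x$. It staffs no new duty, so (P1) holds and $\mathrm{pay}(x)\le\mathrm{pay}(x^*)$.

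Level $r$ now contributes less than $5\cdot2^r$ to any slot, and its weights are multiples of $\max(1,2^r/K)$. Together with (5), this gives (P2). It also shows that at most $5K$ staffed duties of each level cover a slot. By (5), the duties visible at time $i$ have levels in $(L_i-\Delta-\log\rho,\,L_i]$. There are at most $6\log(K\rho)$ such levels, which gives (P3).

Only levels with $2^r\le\hat q_\tau$ occur at $\tau$. Hence
$$|p_\tau(x)-q_\tau|\le\sum_{2^r\le\hat q_\tau}2\cdot2^r/K\le\varepsilon\hat q_\tau/4.$$
With Lemma B.1 we get $|v_\tau-q_\tau|\le\varepsilon\hat q_\tau/2$. So $q$ satisfies (2), and $\sum_iF_i\le\mathrm{dev}(q)$. □

**Lemma B.3** *The recurrence finds a plan of least value in time $(N/\varepsilon)^{O(ht)}$.*

**Proof.** Consider any complete sequence of choices. All labels chosen inside $(\alpha,\beta)$ are at least $L_\gamma$, so every new shift receives its true rank. A shift can be introduced only at the first chosen time that it contains, so it is introduced at most once.

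We show by induction that every record lists exactly the visible shifts. This holds at time $0$, and all listed shifts are visible by construction. Let $I$ be visible at $\gamma$ and not new there. Then $I$ was introduced at an earlier chosen time outside $(\alpha,\beta)$. Being a circular interval, it contains $\alpha$ or $\beta$, say $\alpha$. Since $R(I)>L_\gamma-\Delta\ge L_\alpha-\Delta$, it is listed at $\alpha$, and so it is passed on to $\gamma$. The choices therefore describe a plan, and its value is computed correctly.

Conversely, every plan arises by always choosing $\gamma$ with the least label in $(\alpha,\beta)$.

By (P3), a record contains at most $ht$ positive staffing numbers. By (P2), each of them, with its shift, day and rank, has $(N/\varepsilon)^{O(1)}$ possible values. This bounds the number of subproblems and of choices. □

**Proof of Theorem 2.2.** Let $x$ and $q$ be returned by the solver. Lemmas B.2 and B.3 give $\mathrm{pay}(x)+\mathrm{dev}(q)\le OPT_k$. They also give the running time, since $t=O(\varepsilon^{-1}\log(\rho/\varepsilon))$.

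If $\tau$ has label $-1$, then (P1) and (2) give $p_\tau(x)=q_\tau=0$. Otherwise its label $L$ satisfies $2^L\le\bar q_\tau$ by (2). Adding the errors in (2) and Lemma B.1 proves the bound on $|p_\tau(x)-q_\tau|$. □

**Proof of Theorem 2.3.** Apply Theorem 2.2 with $\rho=1$ and tolerance $\eta=\varepsilon/(8h)$. We obtain $x$ and $q$ with $|p_\tau(x)-q_\tau|\le\eta\bar q_\tau$. Put
$$x'(I,j)=x(I,j)+6\eta\sum_{j'}x(I,j').$$
Round $x'$ to $x''$ by Claim 1, with $u=1$ and linear cost $a_I+w_e\ell$ per worker on a shift $I$ of length $\ell$. Then $x''\ge x$, and both schedules use the same shifts.

We claim that $p(x'')\ge q$. If $\eta\bar q_\tau<1$, integrality gives $p_\tau(x)=q_\tau$, and the claim holds at $\tau$. Otherwise, passing from $x$ to $x'$ adds at least $6\eta(1-\eta)\bar q_\tau\ge3\eta\bar q_\tau$ workers at $\tau$. Hence $p_\tau(x'')>q_\tau+2\eta\bar q_\tau-2\ge q_\tau$.

Consequently $\mathrm{dev}(p(x''))\le\mathrm{dev}(q)+w_e(\|p(x'')\|_1-\|q\|_1)$. The linear cost of $x''$ is at most $1+6\eta h$ times that of $x$. Moreover, $\|p(x)\|_1\le(1+\eta h)\|q\|_1$ and $(1+6\eta h)(1+\eta h)\le1+\varepsilon$. So the cost of $x''$ is at most
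$$(1+\varepsilon)\,\mathrm{pay}(x)+\mathrm{dev}(q)+\varepsilon w_e\|q\|_1.$$
The theorem follows from $w_e\|q\|_1\le w_e\|b\|_1+\mathrm{dev}(q)$. □

## C Hardness results

We prove the three parts of Theorem 2.4. No shift in these constructions crosses midnight.

**Proof of (a).** We may assume that all points and rectangle corners lie in $\{1,\dots,\nu\}\times\{\nu+2,\dots,2\nu+1\}$. A day has the slots $0,\dots,2\nu+3$. The point $(s,e)$ becomes the shift covering slots $s,\dots,e$. One further *base* shift covers the whole day.

Each rectangle $[s_1,s_2]\times[e_1,e_2]$ becomes a day. Its requirement is $300$ at slots $s_1-1$ and $e_2+1$, it is $1200$ at slots $s_2$ and $e_1$, and it is $600$ elsewhere. Putting $400$ workers on the base shift and $400$ on a point of the rectangle gives relative error at most $1/3$. So $\kappa+1$ shifts suffice.

Now take a schedule with errors below $(1/3+1/100)b_\tau+2$, and fix a day. The last slot and slot $s_1-1$ show that the base shift has more than $392$ and fewer than $405$ workers. Slot $\nu+1$ shows that the point shifts have fewer than $416$ workers in total.

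More than $381$ of these workers cover $s_2$, and more than $381$ cover $e_1$. So more than $346$ cover both. Fewer than $13$ cover $s_1-1$, and fewer than $13$ cover $e_2+1$. Hence some used point lies in the rectangle. Trying all values of $k$ and keeping the smallest hitting set proves (a). □

**Proof of (b).** We reduce from Max-Cut in cubic graphs, which has no PTAS unless $P=NP$ [Alimonti and Kann, 2000]. Let the graph have vertices $0,\dots,\nu-1$ and edge set $E$.

A day has $6\nu+1$ slots. The shifts have length $3\nu+1$, and we name them by their starts $0,\dots,3\nu$. They all cover slot $3\nu$. Divide them into $k=2\nu+1$ *groups*: the singletons $\{3v\}$ for $0\le v\le\nu$, and the pairs $\{3v+1,3v+2\}$ for $v<\nu$.

For each group, create three days that require one worker on the intersection of its shifts. One worker suffices on such a day exactly if a shift of the group is used.

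For each edge $uv$, create two days. One requires the sum of the shifts $3u+1$ and $3v+2$, and the other the sum of the shifts $3u+2$ and $3v+1$. Two workers suffice on such a day only on these very shifts. Three workers suffice if all singletons are used: take one singleton before, one between and one after the two starts.

A cut of size $C$ selects one shift from each pair. With the singletons, this gives a schedule with $3k+6|E|-C$ workers in total.

Conversely, take a schedule with at most $k$ shifts that misses $g$ groups. It needs at least $3k+3g$ workers on the group days. Select one shift from each pair, a used one where possible. This defines a cut of some size $C$. At most $g$ used shifts in pairs are not selected, and each of them occurs in three edge days. So at most $C+3g$ edge days are served by two workers. The total is at least $3k+6|E|-C$.

Working time is proportional to the number of workers. The optimal number is $O(\nu)$, while the maximum cut has size $\Omega(\nu)$. So a PTAS would give one for Max-Cut. □

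**Proof of (c).** We reduce from binary constraint satisfaction with domain $\{1,\dots,M\}$ on a cubic bipartite graph with $\nu$ vertices on each side. This problem is NP-hard. Under ETH there is an absolute constant $\alpha'>0$ such that, for any fixed constraint graph of treewidth $w\ge2$, it cannot be solved in time $O(M^{\alpha'w/\log w})$ [Marx, 2010; Cohen-Addad *et al.*, 2021]. Cubic bipartite expanders have $w=\Omega(\nu)$.

*Shifts.* A *point* is a boundary between slots, and a *zone* consists of $M$ consecutive points. The gadget of a left vertex consists of points and zones in the order
$$s_1,\ Z_1,\ s_2,\ Z_2,\ s_3,\ Z_3,\ Z_0,\ s_0,$$
where the indices $1,2,3$ stand for its edges. For $i=1,2,3$, and with $a$ ranging over the domain, it has the following classes of shifts:

- $A_i$, from $s_i$ to the $a$th point of $Z_i$;
- $C_i$, from the $a$th point of $Z_i$ to the $a$th point of $Z_0$;
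- $H$, from the $a$th point of $Z_0$ to $s_0$.

The left gadgets are laid out one after another. They are followed by mirror-image gadgets for the right vertices. Each edge has a class $E_e$ with one shift for each allowed pair of values, joining the corresponding points of its two zones. Let $k$ be the number of classes.

*Requirements.* An *inner test* of weight $w$ at a vertex adds $w$ to the requirement between $s_i$ and $s_0$, for $i=1,2,3$. An *outer test* of weight $w$ at a vertex adds $w$, for each of its three edges, between the two points $s_i$ of that edge.

A satisfying assignment selects one shift per class. These shifts meet every sum of tests exactly, through the paths $A_i,C_i,H$ for inner tests and $A_i,E_e,A_{i'}$ for outer tests.

Let $\nu=g\lfloor h/2\rfloor$. Define $\sigma_0=0$, $w_l=1+\lfloor60\varepsilon\sigma_{l-1}\rfloor$ and $\sigma_l=\sigma_{l-1}+w_l$. Then
$$w_l>30\varepsilon\sigma_l,\qquad\sigma:=\sigma_g\le e^{60\varepsilon g}/(60\varepsilon).$$
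Distribute the left vertices over $\lfloor h/2\rfloor$ days, $g$ per day. On each such day, its left vertices receive outer tests of weights $w_1,\dots,w_g$ from left to right, and every right vertex receives an inner test of weight $4\sigma$. Another $\lfloor h/2\rfloor$ days are defined symmetrically, and a remaining day is empty. All requirements are at most $15\sigma$.

*Soundness.* Take a schedule with at most $k$ shifts and $|p_\tau-b_\tau|\le\varepsilon b_\tau$. By symmetry it suffices to consider a left gadget. Suppose that on some day the errors around it are at most $\eta$. Then the change of $p$ across any of its points or zones differs from that of $b$ by at most $2\eta$. We use the name of a class for its total staff on that day.

On a day with its inner test, take $\eta=15\varepsilon\sigma$. The requirement rises by between $4\sigma$ and $5\sigma$ at each of $s_1,s_2,s_3$, and falls by $12\sigma$ at $s_0$. Hence $A_i>0$, $H>0$, $C_i\le5\sigma+4\eta$ and $\sum_iC_i\ge12\sigma-4\eta$. Therefore $C_i\ge2\sigma-12\eta>2\eta$.

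On the day with its outer test, of weight $w_l$, take $\eta=3\varepsilon\sigma_l<w_l/10$. Now $A_i\ge w_l-2\eta$, $H\le2\eta$ and $C_i\le4\eta$. Therefore $E_e\ge w_l-8\eta>2\eta$ for each of its edges.

So every class is used, and each contributes exactly one shift. The requirements do not change inside zones. Hence a shift with more than $2\eta$ workers can start in a zone only where another shift ends, and can end there only where another starts. Thus the shifts of $C_i$ and $E_e$ start where the shift of $A_i$ ends, and the three shifts $C_i$ end where $H$ starts. All shifts at a vertex carry the same value, and the edge shifts show that these values satisfy all constraints.

*Parameters.* For $h=2$, take $g=\nu$. The numbers have $O(\nu)$ bits, which proves NP-hardness.

For the second statement, take $g=\lfloor\ln\rho/(120\varepsilon)\rfloor$. Then $b_\tau\le\sqrt\rho/(4\varepsilon)\le\rho$ and $\nu=\Theta(z)$. For fixed parameters the instance has length $O(M^3)$, so the ETH bound carries over. □
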